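# A Short Proof of Convergence for Online Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Instrumental Variable Regression (OIVR) carries out two-stage least squares with two no-regret learners, the first of which supplies features to the second. Venkatraman et al. (2016) showed that it converges to the batch solution whichever learners are used. Their proof expands the second-stage loss and bounds the error terms introduced by the first stage. We give a proof in which these terms never appear. In the long-run root-mean-square seminorm, the online and batch features are at distance zero, so either can be substituted for the other. The theorem then follows from two applications of a one-line lemma. The argument is self-contained and does not require bounded data.

## Introduction

Instrumental variable regression (IVR) estimates a linear relationship when the features are correlated with the noise. It predicts the features from an instrument and then regresses the targets on those predictions. Venkatraman et al. (2016) adapted it to streaming data by assigning each regression to an online learner. Their main result (Theorem 2) says that any pair of no-regret learners recovers the batch solution on i.i.d. data. The difficulty is that the second learner's guarantee concerns features that are still being learned, whereas the batch objective concerns their limit.

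Later work gives finer guarantees for particular update rules. Della Vecchia and Basu (2023) bound the regret of online two-stage least squares, Chen et al. (2023) prove limit theorems for a stochastic approximation scheme, and Chen et al. (2024) obtain rates for stochastic gradient methods. Hefny, Downey, and Gordon (2015) allow a general first stage, followed by batch ridge regression. None of these covers two arbitrary online learners, and we know of no proof of that result other than the original.

We keep the original plan of showing that the first stage converges and then transferring the guarantee of the second. The simplification comes from passing to the limit *before* comparing losses. We measure a sequence by its long-run root mean square, a classical seminorm (Besicovitch 1932; Marcinkiewicz 1939) whose expected form is familiar in system identification (Ljung 1999). The no-regret property becomes an inequality with no remainder, and the change of features becomes an equality.

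The only lemma we need is the standard online-to-batch conversion (Littlestone 1989; Cesa-Bianchi, Conconi, and Gentile 2004), combined with the standard reading of square-loss regret as estimation error (see Foster and Rakhlin 2023). We prove it below.

## Instrumental Variable Regression

Let the features $x$, target $y$ and instrument $z$ be random vectors with finite second moments. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The two stages of batch IVR are

$$M^*\in\arg\min_M \mathbf E|Mz-x|^2,\qquad A^*\in\arg\min_A \mathbf E|Ax^*-y|^2,\qquad\text{where } x^*=M^*z. \tag{1}$$

As in the original analysis, these are the population solutions.

Each stage is an orthogonal projection in $L^2$. If $B^*$ minimizes $\mathbf E|Bu-v|^2$, the Pythagorean theorem therefore gives

$$\mathbf E|Bu-v|^2=\mathbf E|B^*u-v|^2+\mathbf E|(B-B^*)u|^2. \tag{2}$$

By conditioning, (2) also holds for a random matrix $B$ independent of $(u,v)$.

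The usual *rank conditions* are that $\Sigma=\mathbf E[zz^\top]$ is positive definite and $C=\mathbf E[xz^\top]$ has full row rank. Under them, $M^*=C\Sigma^{-1}$, and the smallest eigenvalue $\mu$ of $\mathbf E[x^*x^{*\top}]=C\Sigma^{-1}C^\top$ is positive.

## Online Instrumental Variable Regression

The data $(x_t,y_t,z_t)$ are i.i.d. copies of $(x,y,z)$, and $x_t^*=M^*z_t$. The triple without subscripts is independent of the whole run, and $\mathbf E$ averages over all randomness. A bar denotes a running average, as in $\bar M_t=\frac1t\sum_{s\le t}M_s$.

**Algorithm 1** OIVR (Venkatraman et al. 2016)

> For $t=1,\dots,T$:
> 1. The two learners choose $M_t$ and $A_t$ on the basis of earlier rounds.
> 2. Receive $(x_t,y_t,z_t)$ and set $\hat x_t=\bar M_tz_t$.
> 3. Give $(z_t,x_t)$ to the first learner and $(\hat x_t,y_t)$ to the second.
>
> Return $\bar A_T$.

The matrices chosen up to round $t$ are thus independent of the $t$-th sample, which is the convention of the original proofs. The original pseudocode updates the learners before averaging, and the appendix covers that order too.

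We use the no-regret property only in expectation, and only against $M^*$ and $A^*$. For some $r_1(T),r_2(T)=o(T)$,

$$\sum_{t\le T}\mathbf E|M_tz_t-x_t|^2\le\sum_{t\le T}\mathbf E|M^*z_t-x_t|^2+r_1(T), \tag{3}$$

$$\sum_{t\le T}\mathbf E|A_t\hat x_t-y_t|^2\le\sum_{t\le T}\mathbf E|A^*\hat x_t-y_t|^2+r_2(T). \tag{4}$$

Both follow from sublinear regret against the best matrix in hindsight.

## Performance Analysis of Online IVR

For a sequence $(w_t)$ of random vectors, define

$$\|w_t\|_{\rm rms}=\limsup_{T\to\infty}\Big(\frac1T\sum_{t\le T}\mathbf E|w_t|^2\Big)^{1/2}.$$

As a limit superior of $L^2$ norms, this satisfies the triangle inequality. In particular, it is unchanged by adding a *null* sequence, meaning one with $\|w_t\|_{\rm rms}=0$. Any sequence with $\mathbf E|w_t|^2\to0$ is null.

**Lemma 1.** *Let $(u_t,v_t)$ be copies of a square-integrable pair $(u,v)$, and let $B^*$ minimize $\mathbf E|Bu-v|^2$. Suppose each $B_t$ is independent of $(u_t,v_t)$, and the sequence $(B_t)$ is independent of $(u,v)$. If $\|B_tu_t-v_t\|_{\rm rms}\le\|B^*u_t-v_t\|_{\rm rms}$, then $\mathbf E|(\bar B_T-B^*)u|^2\to0$.*

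*Proof.* By convexity and then (2),

$$\mathbf E|(\bar B_T-B^*)u|^2\le\frac1T\sum_{t\le T}\mathbf E|(B_t-B^*)u|^2=\frac1T\sum_{t\le T}\mathbf E|B_tu_t-v_t|^2-\mathbf E|B^*u-v|^2. \tag{5}$$

The hypothesis says that the right side has limit superior at most zero. □

**Theorem 2** (Venkatraman et al. 2016). *Suppose the data are i.i.d. with finite second moments, the learners satisfy (3) and (4), and $\|A_t\|_F$ is bounded by a constant. Then, as $T\to\infty$,*

$$\mathbf E|\bar A_TM^*z-y|^2\to\mathbf E|A^*M^*z-y|^2. \tag{6}$$

*Under the rank conditions, $\bar A_T\to A^*$ in mean square:*

$$\mathbf E\|\bar A_T-A^*\|_F^2\to0. \tag{7}$$

*Proof.* By (3), Lemma 1 applies to $M_t$ and the pairs $(z_t,x_t)$. Since $\bar M_t$ is independent of $z_t$, it gives

$$\mathbf E|\hat x_t-x_t^*|^2=\mathbf E|(\bar M_t-M^*)z|^2\to0.$$

So $\hat x_t-x_t^*$ is null, and it remains null when multiplied by the bounded matrices $A_t$ or by $A^*$. Hence

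$$\|A_tx_t^*-y_t\|_{\rm rms}=\|A_t\hat x_t-y_t\|_{\rm rms}\overset{(4)}{\le}\|A^*\hat x_t-y_t\|_{\rm rms}=\|A^*x_t^*-y_t\|_{\rm rms}. \tag{8}$$

Lemma 1 now applies to $A_t$ and the pairs $(x_t^*,y_t)$, giving $\mathbf E|(\bar A_T-A^*)x^*|^2\to0$. By (2), this quantity is the difference between the two sides of (6). It is also at least $\mu\,\mathbf E\|\bar A_T-A^*\|_F^2$, which proves (7). □

**Hypotheses.** Theorem 2 assumes nothing beyond the original. There, the bound on $A_t$ is imposed within the proof, and the full row rank of $C$ is part of the definition of an instrument. The appendix shows that neither can be deleted. The original statement does not name a mode of convergence for $\bar A_T$. Its proof goes through the expected objective, which yields (7). Its intermediate conclusion, that OIVR has no regret on the batch objective, is (8).

**Steps removed.** The original proof expands both sides of the regret inequality, bounds two quadratic terms and two cross terms, and absorbs them into constants that depend on bounds for $z_t$ and $y_t$. Those estimates need a Frobenius-norm bound on $\bar M_t-M^*$, obtained by strong convexity. The online-to-batch argument is then repeated for the second stage. Here (8) replaces the expansion and its estimates, and Lemma 1 serves both stages. As a result, the data need not be bounded, and (6) holds even when $\Sigma$ is singular.

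**Rates.** Theorem 2 is asymptotic. For completeness we add a finite-horizon bound, proved in the appendix and not used above.

**Proposition 3.** *Assume the hypotheses of Theorem 2 and the rank conditions. Let $K$ bound $\|A^*\|_F$ and every $\|A_t\|_F$, and let $\sigma^2=\mathbf E|A^*x^*-y|^2$. Then*

$$\mathbf E|\bar A_Tx^*-y|^2\le\frac1T\sum_{t\le T}\mathbf E|A_tx^*-y|^2\le\sigma^2+\frac{4r_2(T)+(32K^2+64\sigma^2/\mu)\,r_1(T)}{T}.$$

For learners with $O(\sqrt T)$ regret, this gives the $O(T^{-1/2})$ rate that Venkatraman et al. announce after their theorem. The bound displayed in their proof contains $\frac1T\sum_t\sqrt{r_1(t)/t}$, which gives only $O(T^{-1/4})$ in that case.

## Conclusion

The convergence of OIVR rests on one observation: in the long-run root-mean-square seminorm, the second learner's residuals have the same size on the online features as on the batch features. Its guarantee therefore applies directly to the batch objective, and both stages converge by the same lemma. Like the original theorem, ours concerns i.i.d. data and does not address the dependent observations that arise in system identification.

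## Proofs of Supplementary Claims

### Updating Before Averaging

If the learners are updated first, each average $\bar B_T$ is replaced by $\tilde B_T=\frac1T\sum_{t=2}^{T+1}B_t$. Regret is still charged to the matrix held before the sample arrives. Lemma 1 holds for $\tilde B_T$, because (5) at horizon $T+1$ gives

$$\mathbf E|(\tilde B_T-B^*)u|^2\le\frac1T\sum_{t\le T+1}\mathbf E|(B_t-B^*)u|^2\to0.$$

The only other change is that $\tilde M_t$ depends on $z_t$. Under the original assumptions $|z_t|\le b$ and $\Sigma\succeq\lambda I$ with $\lambda>0$, the first display in the proof of Theorem 2 becomes

$$\mathbf E|\hat x_t-x_t^*|^2\le b^2\,\mathbf E\|\tilde M_t-M^*\|_F^2\le\frac{b^2}{\lambda}\,\mathbf E|(\tilde M_t-M^*)z|^2\to0.$$

The rest of the proof is unchanged. □

### The Hypotheses Cannot Be Deleted

*Rank of $C$.* Take $z=1$, $x=y=0$ and $M_t=0$. Every sequence $A_t\in\{0,1\}$ has zero loss, including sequences whose averages do not converge.

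*Boundedness of $A_t$.* Let $x=y=z$ be a fair bit, so that $M^*=A^*=1$. Let $\tau$ be the first round with $z_t=1$. Set $(M_t,A_t)=(0,2^t)$ for $t\le\tau$ and $(1,1)$ afterwards, a choice that depends only on earlier rounds.

The first learner's total loss is at most $1$. Since $\hat x_t=0$ for $t\le\tau$, the second learner's regret against any comparator is at most its later loss. That loss is at most $\sum_{t>\tau}(\tau/t)^2\le\tau$, and $\mathbf E\tau=2$. So (3) and (4) hold.

However, $\tau\ge T$ with probability $2^{1-T}$, and on that event $\bar A_T\ge2^T/T$. Thus $\mathbf E\bar A_T^2\to\infty$, and both (6) and (7) fail. □

### Proof of Proposition 3

The first inequality is convexity. For the second, use the inner product $\langle v_t,w_t\rangle_T=\frac1T\sum_{t\le T}\mathbf E[v_t^\top w_t]$ and its norm $\|\cdot\|_T$. Put

$$D_t=A_t-A^*,\quad d_t=\hat x_t-x_t^*,\quad e_t=y_t-A^*x_t^*,\quad s=\|D_tx_t^*\|_T,\quad\delta=\|d_t\|_T.$$

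By (2), the middle expression in the proposition equals $\sigma^2+s^2$.

Hardy's inequality (Hardy, Littlewood, and Pólya 1952, Theorem 326) states that $\sum_{t\le T}\bar a_t^{\,2}\le4\sum_{t\le T}a_t^2$ for nonnegative numbers $a_t$. Apply it to $a_t=|(M_t-M^*)z|$, noting that $|(\bar M_t-M^*)z|\le\bar a_t$. Taking expectations and using (2) and (3) gives

$$\delta^2\le4r_1(T)/T. \tag{9}$$

Inequality (4) reads

$$\|D_tx_t^*+A_td_t-e_t\|_T^2\le\|A^*d_t-e_t\|_T^2+r_2(T)/T.$$

The matrix $D_t$ is independent of $(x_t^*,e_t)$, and $\mathbf E[e_tx_t^{*\top}]=0$ by the optimality of $A^*$. Hence $\langle D_tx_t^*,e_t\rangle_T=0$ and $\|D_t^\top e_t\|_T\le\sigma s/\sqrt\mu$. Expanding the squares and applying Cauchy–Schwarz,

$$\|D_tx_t^*+A_td_t\|_T^2\le\|A^*d_t\|_T^2+2\langle d_t,D_t^\top e_t\rangle_T+\frac{r_2(T)}T\le K^2\delta^2+\frac{2\sigma\delta s}{\sqrt\mu}+\frac{r_2(T)}T.$$

Since $s^2\le2\|D_tx_t^*+A_td_t\|_T^2+2K^2\delta^2$, we obtain

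$$s^2\le4K^2\delta^2+\frac{4\sigma\delta s}{\sqrt\mu}+\frac{2r_2(T)}T\le\frac{s^2}2+\Big(4K^2+\frac{8\sigma^2}\mu\Big)\delta^2+\frac{2r_2(T)}T.$$

Rearranging and substituting (9) gives the claim. □
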